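\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\CC}{{\mathcal C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}

\title[Deep divergences with dependent sites]{Resolving a deep phylogenetic divergence when sites do not evolve independently}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The number of sites needed to resolve a rapid, ancient divergence is usually calculated on the assumption that sites evolve independently. For a four-taxon tree whose terminal edges are $p$ times as long as its interior edge, Fischer and Steel showed that order $p^2$ independent symmetric two-state sites are required, whatever the substitution rate. We ask what becomes of this bound when the whole sequence evolves as one stationary Markov process. Call a model \emph{regular} if it changes one site at a time, at rates bounded above and away from zero, and each site exerts and receives a bounded total influence. We prove that a regular model still requires order $p^2$ sites if the mutual information per site between an ancestor and its descendant after time $t$ is $O(1/t)$. This covers regular models with weak dependence, and reversible ones with finite-range context dependence of any fixed strength. In general, however, the bound is false. We construct fitness landscapes on which a regular, reversible mutation--selection process needs order $p^2$ sites under weak selection, but only order $p$ sites under strong selection (with exponentially long branches). Finally, we show that no stationary Markov process on sequences over a fixed alphabet can improve on order $p$.
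\end{abstract}

\maketitle

\section{Introduction}

When several lineages separate in quick succession and then evolve for a long time, the evidence for their branching order is laid down briefly and eroded at length. Whether such a divergence can be resolved depends on how much sequence is available. A lower bound on the required length is most useful if it cannot be evaded by choosing a different gene or a better method.

The sequence length needed to recover a short interior edge, and the substitution rate best suited to the task, have been studied from several directions (e.g. \cite{martyn, mossel, leuen, szekely, townsend}). Fischer and Steel \cite{fs} obtained a bound that does not involve the rate at all. They took a four-taxon tree with terminal edges $p$ times as long as the interior edge, and showed that under the symmetric two-state model order $p^2$ sites are necessary at every rate and sufficient at a suitable one. They also observed that order $p$ characters are enough if there are infinitely many states and no homoplasy.

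These results assume that sites evolve independently, so that the information in a sequence can be bounded by examining a single site. In real sequences, mutation depends on neighbouring bases, and selection on one site depends on the states of others (\emph{epistasis}). Models of both effects are well established \cite{jensen, robinson}. Their consequences for tree reconstruction have been explored mainly by computation. Dependence can make standard methods less efficient \cite{huel} and can mimic shared ancestry \cite{chiar}, although epistatic sites still carry signal \cite{magee}, and methods that exploit epistasis have been proposed for deep phylogenies \cite{lamanna}. On the mathematical side, Mathews and Schmidler \cite{mathews} bound the divergence time of two sequences under dependent-site models, and Ganesh and Zhang \cite{ganesh} raise tree reconstruction with dependent mutations as an open direction.

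In this paper we ask whether the $p^2$ bound is a property of deep divergences or a consequence of the independence assumption. We mostly consider \emph{regular} models. These are stationary models of point substitution in which the rates are bounded above and away from zero, and each site exerts and receives a bounded (but not necessarily small) total influence. We show that such a model can beat the $p^2$ bound only if it forgets its ancestral sequence slowly. In particular, order $p^2$ remains necessary and sufficient for regular models with weak dependence, and for reversible regular models with finite-range context dependence along the sequence.

We then show that epistasis can break the bound. For a family of regular, reversible models on binary sequences, order $p$ sites suffice. Thus interacting two-state sites can do as well as homoplasy-free characters, and better than independent two-state sites by a factor of order $p$. The fitness landscapes are designed for this purpose, and the branch lengths are exponential in the sequence length. A variant needs order $p\log p$ sites and has branch lengths polynomial in $p$.

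Lastly, we prove that order $p$ sites are necessary under every stationary Markov process on sequences over a fixed alphabet. So $p$ is the exact order of the limit once independence is dropped. Our arguments adapt the gradient estimates of Bakry and \'Emery \cite{bakry}, the entropy method for random walks \cite{bdky, kv}, and the potential theory of metastable Markov chains \cite{bovier}.

\section{Preliminaries}

We consider the three binary trees $12|34$, $13|24$ and $14|23$, each with an interior edge of length $x$ and four terminal edges of length $L=px$, where $p>1$. A \emph{model} is a continuous-time Markov process $(X_t)$ on a finite set $\Omega$, with generator $Q$, transition probabilities $P_t(\sigma,a)$ and a stationary distribution $\pi$. A state is an entire sequence. The state at the midpoint of the interior edge is drawn from $\pi$, and the process runs outwards along the edges, independently on separate lineages. For a reversible model the position of this root is immaterial. We observe \emph{one} state at each leaf.

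A method \emph{resolves the tree} if it returns the correct topology with probability at least $1-\epsilon$, whichever of the three trees generated the data. Here $0<\epsilon<\frac23$, and we put $c_\epsilon=(\frac23-\epsilon)^2$. The method may know the model, $x$ and $p$.

Let $\delta$ be the total variation distance between the distribution of the data on $12|34$ and their distribution on the star tree, which has four edges of length $L+x/2$ leaving the root. By symmetry, the other two trees are also at distance $\delta$ from the star tree. On the star tree, any method returns some topology with probability at most $\frac13$. So if a method resolves the tree, then:
\begin{equation}\label{test}
\delta^2\geq c_\epsilon.
\end{equation}

Until Section~\ref{general}, we take $\Omega=\mathbb Z_r^k$, the sequences of length $k$ over $r\geq2$ letters. A \emph{move} $m$ adds a given non-zero element of $\mathbb Z_r$ at a given site, and turns $\sigma$ into $\sigma^m$. This is only a way of naming the possible substitutions, and implies no symmetry of the rates. Write $\nabla_mf(\sigma)=f(\sigma^m)-f(\sigma)$, and suppose that:
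$$Qf(\sigma)=\sum_m q_m(\sigma)\nabla_mf(\sigma).$$
For sites $i\neq j$, the \emph{influence} $w_{ij}$ is the largest change in the rate of a move at $j$ that can be caused by altering site $i$ alone. We set $w_{ii}=0$. The model is \emph{$(\kappa,D)$-regular} if, for all moves, sequences and sites:
$$\kappa^{-1}\leq q_m(\sigma)\leq\kappa,\qquad \sum_jw_{ij}\leq D,\qquad\sum_iw_{ij}\leq D.$$
Conditions of this kind are standard for interacting particle systems \cite{liggett}. Given the first, the other two hold whenever each site interacts with a bounded number of others, whether these are adjacent bases or contacts in a folded molecule. In a regular model, the length of an edge is within a constant factor of the expected number of substitutions per site on it.

Finally, let $H$, $I$ and $\KL$ denote entropy, mutual information and Kullback--Leibler divergence, with natural logarithms. The \emph{memory} of a model is:
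$$M(t)=I(X_0;X_t)=H(\pi)-H(X_t|X_0),$$
where $X_0$ has distribution $\pi$. Note that $0\leq M(t)\leq\log|\Omega|$. The following observation is familiar from the theory of random walks \cite{bdky,kv}.

\begin{lemma}\label{convex}
For any model and any $s,t>0$, we have $M(t)-M(t+s)=I(X_s;X_{s+t}|X_0)$. Moreover, $0\leq -M'(t)\leq 2M(L/2)/L$ for all $t\geq L$.
\end{lemma}

\begin{proof}
By stationarity and the Markov property, both sides of the identity equal $H(X_{s+t}|X_0)-H(X_{s+t}|X_s)$. The right-hand side is non-negative, and is non-increasing in $t$ by the data processing inequality. Thus $M$ is non-increasing and convex, and $-M'(t)\leq (M(L/2)-M(L))/(L/2)$ for $t\geq L$.
\end{proof}

\section{Lower bounds}\label{lower}

Our first theorem says that a regular model needs either a long sequence or a long memory.

\begin{theorem}\label{main}
Suppose a sequence of length $k$ over $r$ letters evolves under a $(\kappa,D)$-regular model, and some method resolves the tree. Then:
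$$k\geq c\,c_\epsilon\, p^2\ \text{ if }L\leq1,\qquad\text{and}\qquad L\cdot M(L/2)\geq c\,c_\epsilon\,p^2\ \text{ if }L\geq1,$$
where $c>0$ depends only on $r$, $\kappa$ and $D$. In particular, if $M(t)\leq Bk/t$ for all $t\geq\frac12$, where $B\geq1$, then $k\geq c\,c_\epsilon p^2/(2B)$ for any $x$.
\end{theorem}

The proof needs three lemmas. In this section, $C$ denotes a constant that depends only on $r,\kappa,D$ and may change from line to line. Since a single site no longer tells us about the whole sequence, we study how a single substitution affects the whole descendant. For a sequence $\sigma$ and $t>0$, let:
$$v_m(a)=\frac{P_t(\sigma^m,a)}{P_t(\sigma,a)}-1,\qquad G_t(\sigma)_{mn}=\sum_aP_t(\sigma,a)v_m(a)v_n(a).$$
Thus $G_t(\sigma)$ is a positive semidefinite matrix with $(r-1)k$ rows, indexed by the moves.

\begin{lemma}\label{slide}
$\displaystyle\delta^2\leq\frac{\kappa^2x^2}{4}\,\sup_{t\geq L}\EE_\pi\tr(G_t^2).$
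\end{lemma}

\begin{proof}
Put $T=L+x/2$ and fix the root sequence $\xi$. If two lineages separate at time $s$ and are observed at time $T$, their joint distribution is:
$$\nu_s(a,b)=\sum_\sigma P_s(\xi,\sigma)P_{T-s}(\sigma,a)P_{T-s}(\sigma,b).$$
Given $\xi$, the data have distribution $\nu_{x/2}\otimes\nu_{x/2}$ on $12|34$ and $\nu_0\otimes\nu_0$ on the star tree. Hence $\delta$ is at most the average over $\xi$ of $\|\nu_{x/2}-\nu_0\|_1$.

From the identity $Q(fg)-fQg-gQf=\sum_mq_m\nabla_mf\nabla_mg$ we obtain, with $t=T-s$:
$$\frac{d}{ds}\nu_s(a,b)=\sum_\sigma P_s(\xi,\sigma)P_t(\sigma,a)P_t(\sigma,b)\sum_mq_m(\sigma)v_m(a)v_m(b).$$
If $A$ and $A'$ are independent with distribution $P_t(\sigma,\cdot)$, then:
$$\EE\Big(\sum_mq_mv_m(A)v_m(A')\Big)^2=\sum_{m,n}q_mq_nG_t(\sigma)_{mn}^2\leq\kappa^2\tr(G_t(\sigma)^2).$$
By the Cauchy--Schwarz inequality, $\|\frac{d}{ds}\nu_s\|_1\leq\kappa\sum_\sigma P_s(\xi,\sigma)\tr(G_t(\sigma)^2)^{1/2}$. Now average over $\xi$, use stationarity and Jensen's inequality, and integrate over $s\in[0,x/2]$.
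\end{proof}

We will bound $\tr(G_t^2)$ by the product of the operator norm and the trace of $G_t$. The norm is controlled by a discrete form of the argument of \cite{bakry}.

\begin{lemma}\label{norm}
For all $\sigma$ and $t>0$, we have $\|G_t(\sigma)\|\leq C/\min\{t,1\}$.
\end{lemma}

\begin{proof}
Write $|\nabla f|^2=\sum_m(\nabla_mf)^2$. Put $y_m=\nabla_mf$, $z_{mn}=\nabla_m\nabla_nf$ and $b_{mn}=\nabla_mq_n$. Moves commute, so:
$$\nabla_mQf=\sum_n\big(q_nz_{mn}+b_{mn}(y_n+z_{mn})\big),\qquad Q(y_m^2)=\sum_nq_n(2y_mz_{mn}+z_{mn}^2).$$
Consequently:
\begin{align*}
Q|\nabla f|^2-2\sum_my_m\nabla_mQf&=\sum_{m,n}\big(q_nz_{mn}^2-2b_{mn}y_mz_{mn}-2b_{mn}y_my_n\big)\\
&\geq-\sum_{m,n}\big(\kappa b_{mn}^2y_m^2+|b_{mn}|(y_m^2+y_n^2)\big).
\end{align*}
We have $|b_{mn}|\leq\kappa$, and each row and column of $(|b_{mn}|)$ sums to at most $(r-1)(\kappa+D)$. So the last expression is at least $-K|\nabla f|^2$, where $K=(\kappa^2+2)(r-1)(\kappa+D)$.

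It follows that $\Phi(s)=P_s|\nabla P_{t-s}f|^2(\sigma)$ satisfies $\Phi'\geq-K\Phi$, and so $\Phi(s)\geq e^{-Ks}\Phi(0)$. Therefore, at $\sigma$:
\begin{equation}\label{poincare}
P_t(f^2)-(P_tf)^2=\int_0^tP_s\Big(\sum_mq_m(\nabla_mP_{t-s}f)^2\Big)ds\geq\frac{\min\{t,1\}}{\kappa e^{K}}|\nabla P_tf|^2.
\end{equation}
Now $\nabla_mP_tf(\sigma)$ is the inner product of $f$ and $v_m$ in $L^2(P_t(\sigma,\cdot))$, and $G_t(\sigma)$ is the Gram matrix of the $v_m$. Thus $\|G_t(\sigma)\|$ is the maximum of $|\nabla P_tf|^2(\sigma)$ subject to $P_t(f^2)(\sigma)=1$, and (\ref{poincare}) gives the result.
\end{proof}

To relate the trace to the memory, we show that one substitution in the ancestor changes the probability of \emph{any} descendant by a bounded factor, however long the sequence. The moment estimate in the proof is modelled on Dobrushin's argument for unbounded spins \cite{dobrushin}.

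\begin{lemma}\label{trace}
For all $t\geq1$:
\begin{enumerate}
\item $P_t(\sigma,a)\leq CP_t(\sigma',a)$ for all $a$, whenever $\sigma$ and $\sigma'$ differ at one site.
\item $-M'(t)/\kappa\leq\EE_\pi\tr G_t\leq -CM'(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Part (1) we may take $t=1$, since $P_t=P_1P_{t-1}$. Compare the model with the reference process in which every move has rate $1$, so that sites are independent. For a common starting sequence, the density of a trajectory $\omega=(\omega_1,\ldots,\omega_k)$ on $[0,1]$ relative to the reference process is:
$$\Lambda(\omega)=\prod_{(s,m)}q_m(\omega(s-))\cdot\exp\Big(-\int_0^1\sum_m\big(q_m(\omega(s))-1\big)ds\Big),$$
where the product is over the times and moves of the jumps of $\omega$.

Fix a site $i$, and let $\omega_{-i}$ denote the trajectories of the other sites. Let $Z=Z(\omega_{-i})$ be the value of $\Lambda$ when site $i$ is held at the letter $0$. Let $n_j$ be the number of jumps at site $j$, and put $S=\kappa\sum_jw_{ij}n_j$, which depends only on $\omega_{-i}$. Altering site $i$ changes the logarithm of a rate at $j\neq i$ by at most $\kappa w_{ij}$, and the total rate by at most $(r-1)(\kappa+D)$. Hence:
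\begin{equation}\label{density}
C^{-1}\kappa^{-n_i}e^{-S}Z\leq\Lambda(\omega)\leq C\kappa^{n_i}e^SZ.
\end{equation}
For a letter $b$ and $\lambda\geq0$, let $F_b^\lambda(\omega_{-i})$ be the expectation of $e^{\lambda n_i}\Lambda(\omega)\mathbf 1\{\omega_i(1)=a_i\}$ over a reference trajectory $\omega_i$ started at $b$. Under the reference process $n_i$ is Poisson with mean $r-1$, and $\omega_i$ ends at $a_i$ after at most one jump with probability $e^{-(r-1)}$. So (\ref{density}) gives:
\begin{equation}\label{F}
F_b^\lambda\leq C_\lambda e^SZ\qquad\text{and}\qquad F_b^0\geq C^{-1}e^{-S}Z,
\end{equation}
where $C_\lambda$ also depends on $\lambda$.

Let $\EE^*$ denote expectation for the model started at $\sigma$ and conditioned to end at $a$. Then $\EE^*[e^{\lambda n_i}|\omega_{-i}]=F^\lambda_{\sigma_i}/F^0_{\sigma_i}\leq CC_\lambda e^{2S}$. Put $\theta=\max_j\EE^*n_j$, which is finite. By Jensen's inequality, for every $i$:
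$$\lambda\,\EE^*n_i\leq\log(CC_\lambda)+2\EE^*S\leq\log(CC_\lambda)+2\kappa D\theta.$$
Taking $\lambda=2\kappa D+1$ and maximising over $i$ shows that $\theta\leq C$. Finally, if $\sigma'$ differs from $\sigma$ only at $i$, then (\ref{F}) and Jensen's inequality give:
$$\frac{P_1(\sigma',a)}{P_1(\sigma,a)}=\EE^*\big[F^0_{\sigma'_i}/F^0_{\sigma_i}\big]\geq C^{-1}\EE^*e^{-2S}\geq C^{-1}e^{-2\kappa D\theta},$$
which proves Part (1).

For Part (2), let $\eta(\sigma)=\sum_aP_t(\sigma,a)\log P_t(\sigma,a)$. Differentiating with the backward equation gives:
$$-M'(t)=\EE_\pi\sum_mq_m(\sigma)\Big(\eta(\sigma)-\sum_aP_t(\sigma^m,a)\log P_t(\sigma,a)\Big).$$
Since $\EE_\pi Q\eta=0$, we may replace $\eta(\sigma)$ here by $\eta(\sigma^m)$, so that:
$$-M'(t)=\EE_\pi\sum_mq_m(\sigma)\KL\big(P_t(\sigma^m,\cdot)\,\|\,P_t(\sigma,\cdot)\big).$$
The divergence in this sum is the mean of $(1+v_m)\log(1+v_m)-v_m$ under $P_t(\sigma,\cdot)$. That function is at most $v_m^2$. It is also at least $v_m^2/(2C)$, because $1+v_m\leq C$ by Part (1). Part (2) follows.
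\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose $L\leq1$. For $t\geq L$, Lemma~\ref{norm} gives $\tr(G_t^2)\leq(r-1)k\|G_t\|^2\leq Ck/L^2$. So $\delta^2\leq Ck/p^2$ by Lemma~\ref{slide}.

Suppose instead that $L\geq1$. For $t\geq L$, Lemmas~\ref{norm}, \ref{trace} and \ref{convex} give:
$$\EE_\pi\tr(G_t^2)\leq C\,\EE_\pi\tr G_t\leq-CM'(t)\leq CM(L/2)/L.$$
So $\delta^2\leq CL\,M(L/2)/p^2$ by Lemma~\ref{slide}. In both cases the theorem follows from (\ref{test}).
\end{proof}

We now apply the theorem to two broad classes of models.

\begin{corollary}\label{classes}
Suppose a $(\kappa,D)$-regular model over $r$ letters satisfies one of the following:
\begin{enumerate}
\item[(a)] $(r-1)\kappa D<2$;
\item[(b)] it is reversible, and the rates at site $i$ depend only on the sites $j$ with $|i-j|\leq R$.
\end{enumerate}
Then any method that resolves the tree requires $k\geq c\,c_\epsilon\,p^2$ for any $x$, where $c>0$ depends only on $r,\kappa,D$ and, in case (b), on $R$.
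\end{corollary}

\begin{proof}
It is enough to show that $M(t)\leq Cke^{-\gamma t}$ for a constant $\gamma>0$, where constants may now depend on $R$.

In case (a) we use the basic coupling \cite{liggett} of two copies of the process, started at $\sigma$ and $\sigma^m$. At a site where they agree, they make each move together at the smaller of their two rates. All other moves are made separately. A disagreement disappears at rate at least $2/\kappa$, and new ones arise at rate at most $(r-1)D$ per existing disagreement. So the copies differ at time $t$ with probability at most $e^{-\gamma t}$, where $\gamma=2/\kappa-(r-1)D>0$. The mean of $|v_m|$ is therefore at most $2e^{-\gamma t}$. For $t\geq1$, Lemma~\ref{trace} then gives $\tr G_t\leq Cke^{-\gamma t}$ and $-M'(t)\leq Cke^{-\gamma t}$. Since $M(t)\to0$, we can integrate from $t$ to $\infty$. For $t\leq1$, we use $M(t)\leq k\log r$.

In case (b), the ratio $\pi(\sigma^m)/\pi(\sigma)$ is a ratio of two rates. Changing the all-zero sequence into $\sigma$ from left to right shows that $\log\pi(\sigma)$ is a constant plus a sum of terms, the $i$th of which is bounded in modulus by $2\log\kappa$ and depends only on sites $i-R,\ldots,i$. Group the sites into consecutive blocks of length $R$. Then $\pi$ is a nearest-neighbour Gibbs measure on a path, with uniformly bounded potentials. Such a measure satisfies:
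$$\Ent_\pi f\leq C\sum_{\text{blocks }A}\EE_\pi\Ent_Af$$
for all $f>0$, with $C$ independent of $k$ (see \cite{caputo}, Theorem 2.3, with Sections 2.2.4 and 2.3). Here $\Ent_\pi f=\EE_\pi f\log(f/\EE_\pi f)$, and $\Ent_A$ is the same quantity conditional on the sites outside $A$.

A block has at most $r^R$ states, whose conditional probabilities are bounded below. So $\Ent_Af$ is at most a constant times the conditional variance of $\sqrt f$, and hence at most a constant times the conditional mean of $\sum(\nabla_m\sqrt f)^2$, summed over the moves in $A$. Since $4(\nabla_m\sqrt f)^2\leq\nabla_mf\,\nabla_m\log f$, we obtain:
$$\gamma\Ent_\pi f\leq\tfrac12\,\EE_\pi\sum_mq_m\nabla_mf\,\nabla_m\log f$$
for a constant $\gamma>0$. For $f=P_t(\sigma,\cdot)/\pi$, the right-hand side equals $-\frac d{dt}\Ent_\pi f$. Thus $\KL(P_t(\sigma,\cdot)\|\pi)\leq e^{-\gamma t}\log(1/\pi(\sigma))$, and averaging over $\sigma$ gives $M(t)\leq e^{-\gamma t}k\log r$.
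\end{proof}

\section{An upper bound: The effect of strong epistasis}\label{upper}

We now show that the condition on the memory in Theorem~\ref{main} cannot be dropped. We use a mutation--selection model of the usual form \cite{halpern}. Given a fitness function $F$ on $\{0,1\}^k$ and a strength of selection $\beta>0$, let:
\begin{equation}\label{rates}
q_m(\sigma)=g\big(\beta\nabla_mF(\sigma)\big),\qquad\text{where }g(s)=\frac{s}{1-e^{-s}}\text{ and }g(0)=1.
\end{equation}
The function $g$ is positive, increasing and $1$-Lipschitz, and $g(s)=e^sg(-s)$. So the model is reversible, with $\pi$ proportional to $e^{\beta F}$.

\begin{theorem}\label{linear}
There are constants $0<\beta_0<\beta_1$, and a fitness function on $\{0,1\}^k$ for each positive multiple $k$ of $80$, such that the following hold for the model (\ref{rates}).
\begin{enumerate}
\item The model is $(\kappa,D)$-regular, where $\kappa$ and $D$ depend only on $\beta$.
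\item If $\beta\leq\beta_0$, then any method that resolves the tree requires $k\geq c\,c_\epsilon\,p^2$ for any $x$, where $c>0$ is an absolute constant.
\item If $\beta\geq\beta_1$ and $k\geq c'p$, where $c'$ depends only on $\beta$ and $\epsilon$, then there is an $x$ for which a distance method, using knowledge of the fitness function, resolves the tree.
\end{enumerate}
\end{theorem}

The idea is to make the sequence record the order of past events, as engineered lineage recorders do \cite{choi}, but by reversible point substitutions alone. The sequence consists of two \emph{motifs}, each of which normally sits on one of many fitness peaks. A motif occasionally leaves its peak, and can settle only on a peak that is compatible with its partner. We arrange for the compatibility graph to have no short cycles, so that the current pair of peaks determines the route by which it was reached, apart from retraced steps.

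Let $k=2\ell$ and $\rho=\ell/40$. Write $\sigma=(y,z)$ with $y,z\in\{0,1\}^\ell$, and let $d$ denote Hamming distance. Let $\CC\subset\{0,1\}^\ell$ be a set of \emph{codewords} at mutual distance at least $\ell/4=10\rho$. By Hoeffding's inequality, a ball of radius $\ell/4$ contains a fraction at most $e^{-\ell/8}$ of the cube, so a greedy choice provides any number of codewords up to $e^{\ell/8}$. Let $\Gamma$ be a $\Delta$-regular bipartite graph whose two vertex classes are copies of $\CC$. We call $u$ and $v$ \emph{compatible}, and write $u\sim v$, if $(u,v)$ is an edge of $\Gamma$.

Fix two smooth functions $\phi$ and $\psi$ on $[0,\infty)$. The function $\phi$ increases from $\phi(0)=-1$ to $\phi(1)=1$, decreases on $[1,2]$, and vanishes on $[2,\infty)$. The function $\psi$ is non-increasing, equals $1$ on $[0,2]$, and vanishes on $[3,\infty)$. Put $\phi_u(y)=\phi(d(y,u)/\rho)$ and $\psi_u(y)=\psi(d(y,u)/\rho)$. Our fitness function is $F=-\ell V$, where the \emph{cost} $V$ is:
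$$V(y,z)=\sum_{u\in\CC}\phi_u(y)+\sum_{v\in\CC}\phi_v(z)+\sum_{u\not\sim v}\psi_u(y)\psi_v(z).$$

Within distance $2$ of a given motif, at most one codeword contributes to these sums. A move changes a distance by $\pm1$, with a sign that does not depend on the other sites. Hence $|\nabla_mF|=O(\ell/\rho)=O(1)$, and $|\nabla_m\nabla_nF|=O(\ell/\rho^2)=O(1/\ell)$ for moves at distinct sites. Thus, for an absolute constant $C_0$:
\begin{equation}\label{regular}
g(-C_0\beta)\leq q_m(\sigma)\leq g(C_0\beta)\qquad\text{and}\qquad w_{ij}\leq C_0\beta/k.
\end{equation}
We take $\kappa=\max\{g(C_0\beta),1/g(-C_0\beta)\}$ and $D=C_0\beta$.

Put $N=e^{\beta\ell}$. We call a quantity \emph{negligible} if it is at most $e^{A\ell}N^{-a}$, for absolute constants $A,a>0$, once $\ell$ is large enough in terms of $\beta$. A sum of $e^{O(\ell)}$ terms with a common negligible bound is negligible. Only finitely many such bounds occur below, and we choose $\beta_1$ so that each is at most $e^{-\ell}$ for $\beta\geq\beta_1$. In the next four lemmas, $\beta\geq\beta_1$ and $\ell$ is large.

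The first lemma collects two standard estimates (cf. \cite{bovier}). Consider a single motif with a cost $U$, which moves from $y$ to a neighbour $y'$ at a rate $g(\beta\ell(U(y)-U(y')))\leq\kappa$. This chain is reversible for the weights $N^{-U}$. The conductance of the edge $yy'$ (weight times rate) is $N^{-\max\{U(y),U(y')\}}$ times a factor in $[1,\kappa]$.

\begin{lemma}\label{standard}\mbox{}
\begin{enumerate}
\item Starting from $y$, the probability of visiting $\{U\geq U(y)+b\}$ by a time $T\geq1$ is at most $2e\kappa\ell2^\ell\,TN^{-b}$.
\item Suppose that from every $y$ there is a path to a set $S$ along which $U\leq U(y)+b$. Then the expected time to reach $S$ from any state is at most $4^\ell N^b$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $U(y')\geq U(y)+b$, then by reversibility the chain is at $y'$ at any given time with probability at most $N^{-b}$. So the expected time it spends at $y'$ during $[0,2T]$ is at most $2TN^{-b}$. On the other hand, a visit lasts at least $1/(\kappa\ell)$ with probability at least $1/e$. Summing over $y'$ gives Part (1).

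The expected time spent at $y$ before reaching $S$ is greatest when the chain starts at $y$. It then equals $N^{-U(y)}$ times the effective resistance between $y$ and $S$. The given path bounds this resistance by $2^\ell N^{U(y)+b}$. Summing over $y$ gives Part (2).
\end{proof}

A motif that starts at distance less than $2\rho$ from a codeword $u$ is said to be \emph{bound} to $u$ until that distance reaches $2\rho$. It is then \emph{free} until it next equals a codeword, to which it becomes bound, and so on. The fact that $\psi=1$ on $[0,2]$ has two consequences. First, a motif bound to $u$ evolves with cost $\phi_u$, whatever its partner does. Second, while $y$ is bound to $u$, the motif $z$ evolves with cost:
$$V_u(z)=\sum_v\phi_v(z)+\sum_{v:\,u\not\sim v}\psi_v(z),$$
whatever the exact position of $y$. The same holds with the motifs exchanged.

\begin{lemma}\label{bound}
There is a number $\mu$ with $N^{3/2}/\ell\leq\mu\leq4^\ell N^2$ for which the following holds. The duration $\tau$ of a bound period that starts at a point with $\phi_u\leq-\frac34$ can be coupled with a mean-one exponential variable $\zeta$ so that $\PP(|\tau-\mu\zeta|>N^{1/4})$ is negligible.
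\end{lemma}

\begin{proof}
Let $-1/\mu$ be the largest eigenvalue of the generator of the chain with cost $\phi_u$, killed at distance $2\rho$ from $u$. This does not depend on $u$. If the chain starts from its quasi-stationary distribution, then $\tau$ is exponential with mean $\mu$. Lemma~\ref{standard}(2) with $b=2$ gives the upper bound on $\mu$.

From a point with $\phi_u\leq-\frac34$, the motif must reach $\phi_u=1$ before it can escape. So $\PP(\tau\leq N^{3/2})$ is negligible, by Lemma~\ref{standard}(1) with $b=\frac74$. The killed semigroup has $L^2$ norm $e^{-t/\mu}$, and $u$ has the greatest weight, so $\PP_u(\tau>t)\leq2^{\ell/2}e^{-t/\mu}$. Taking $t=N^{3/2}$ gives the lower bound on $\mu$.

By Lemma~\ref{standard}(2) with $b=0$ and Markov's inequality, from any start the motif either reaches $u$ or escapes within time $N^{1/4}$, except with negligible probability. So early an escape has negligible probability, both from the given start and from the quasi-stationary distribution. Couple these two chains by letting them follow the same path after their respective first visits to $u$.
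\end{proof}

\begin{lemma}\label{free}
Start the chain with cost $V_u$ at distance $2\rho$ from a codeword compatible with $u$. Except with negligible probability, it reaches $\CC$ within time $N^{5/4}$. The distribution of the first codeword reached is at negligible total variation distance from the uniform distribution on the $\Delta$ codewords compatible with $u$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the set of points at distance at least $2\rho$ from every compatible codeword and at least $3\rho$ from every other codeword. The chain starts in $\Pi$, and $V_u=0$ on $\Pi$. This set is connected, since a path through one of the excluded balls can be diverted along the two consecutive spheres that surround the ball.

From a point within distance $\rho$ of a codeword, we can move to that codeword without raising the cost. From any other point we can move to $\Pi$ without raising the cost, cross $\Pi$, and reach a compatible codeword at a cost never above $1$. So Lemma~\ref{standard}(2) applies with $b=1$, and Markov's inequality gives the first claim.

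Now fix a compatible codeword $v$, and let $h(z)$ be the probability that $v$ is the first codeword reached from $z$. Among functions that agree with it on $\CC$, the function $h$ has the least Dirichlet energy. Comparison with the indicator of $\{d(\cdot,v)<\rho\}$ shows that this energy is at most $\kappa\ell2^\ell/N$. Edges within $\Pi$ have conductance $1$, so the Cauchy--Schwarz inequality along a path in $\Pi$ gives:
\begin{equation}\label{flat}
|h(z)-h(z')|^2\leq\kappa\ell4^\ell/N\qquad\text{for all }z,z'\in\Pi.
\end{equation}

For a codeword $v'$, let $\bar h(v')$ be the average of $h$ over the sphere of radius $2\rho$ about $v'$. Inside this sphere the conductances are spherically symmetric. Averaging $h$ over the symmetries shows that the current leaving $v'$ is $\gamma_{v'}(h(v')-\bar h(v'))$, where $\gamma_{v'}$ is the effective conductance from $v'$ to the sphere. This conductance has a common value $\gamma$ for all compatible codewords. For the others it is $\gamma/N$, since the cost is raised by exactly $1$ throughout the ball. The currents sum to zero, so:
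$$\sum_{v':\,u\sim v'}\bar h(v')=1-\frac1N\sum_{v':\,u\not\sim v'}\bar h(v').$$
The right-hand side is within $2^\ell/N$ of $1$, and the spheres that occur on the left lie in $\Pi$. By (\ref{flat}), $|h-1/\Delta|$ is negligible on $\Pi$. Summing over $v$ completes the proof.
\end{proof}

The \emph{label} of a sequence is the pair of codewords nearest to its two motifs, with ties broken arbitrarily. Call $\sigma$ \emph{fit} if $V(\sigma)\leq-\frac74$. If a fit sequence has label $(u,v)$, then $\phi_u(y)$ and $\phi_v(z)$ are both at most $-\frac34$, and $u\sim v$. Since the minimum of $V$ is $-2$, the unfit sequences have stationary probability at most $4^\ell N^{-1/4}$, which is negligible.

We compare the labels with an \emph{ideal process} on the edges of $\Gamma$. Each of the two coordinates of $(u,v)$ has an independent Poisson clock of rate $1$. When its clock rings, it is replaced by a uniformly chosen neighbour of the other coordinate.

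\begin{lemma}\label{ideal}
Let $\sigma$ be fit and $0<t\leq\ell$. The label at time $\mu t$ of the model started at $\sigma$ can be coupled with the state at time $t$ of the ideal process started at the label of $\sigma$, so that they differ with negligible probability.
\end{lemma}

\begin{proof}
The path of a bound motif, relative to its codeword, does not depend on its partner. We may therefore sample in advance, independently, the paths of the first $\ell^2$ bound periods of each motif. Couple their durations with exponential variables $\zeta$ as in Lemma~\ref{bound}, and use these variables as the waiting times of the two clocks.

When one motif becomes free while the other is bound to $u$, use fresh randomness to sample a path of the chain with cost $V_u$, stopped at $\CC$. The free motif follows this path for as long as its partner stays bound. By Lemma~\ref{free}, we can couple the end of the path with a fresh uniform choice of a neighbour of $u$, which we use in the ideal process. Except with negligible probability:
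\begin{itemize}
\item[(i)] each sampled bound period has a duration within $N^{1/4}$ of its $\mu\zeta$;
\item[(ii)] each clock rings fewer than $\ell^2$ times before time $t+1$;
\item[(iii)] these rings and the time $t$ are all at least $N^{-1/8}$ apart;
\item[(iv)] each of the first $2\ell^2$ sampled free paths lasts at most $N^{5/4}$ and ends at the chosen neighbour.
\end{itemize}
Here (ii) is a Poisson tail bound, and (iii) fails with probability $O(\ell N^{-1/8})$.

Suppose (i)--(iv) hold. Note that $2\ell^2N^{5/4}<\frac12\mu N^{-1/8}$, by Lemma~\ref{bound}. By induction over the rings, each free period begins and ends within $2\ell^2N^{5/4}$ of $\mu$ times the time of its ring, and the partner stays bound throughout. So the free periods up to time $\mu t$ occur in the order of the rings, and none contains the time $\mu t$. At that time both motifs are bound to the codewords given by the ideal process.
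\end{proof}

\begin{proof}[Proof of Theorem~\ref{linear}]
Erd\H os and Sachs \cite{erdos} showed that, for each integer $n\geq3$, there is a $3$-regular graph of girth at least $n$ on at most $2^{n+1}$ vertices. Take $n=\ell/10$ and let $\Gamma$ be the bipartite double cover of such a graph. Then $\Gamma$ has girth at least $\ell/10$, and there are enough codewords because $2^{\ell/10+1}\leq e^{\ell/8}$.

Part (1) follows from (\ref{regular}). As $\beta\to0$ we have $\kappa\to1$ and $D\to0$, so Part (2) follows from Corollary~\ref{classes}(a).

For Part (3), let $d_{ij}$ be the distance in $\Gamma$ between the midpoints of the edges that label leaves $i$ and $j$. The method returns the split $ij|i'j'$ that minimises $d_{ij}+d_{i'j'}$, and makes an arbitrary choice if some label is not an edge. We take $x=\mu s$, where $s$ depends only on $\epsilon$ and is chosen below, and we require $\ell\geq800ps/\epsilon$.

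By stationarity, the sequences at the root and at both ends of the interior edge are fit, except with negligible probability. Apply Lemma~\ref{ideal} to the two halves of the interior edge and then to the four terminal edges. This couples the leaf labels with the ideal process, run on the tree with branch lengths $s$ and $ps$ from some random root state. The coupling fails with probability at most $e^{-\ell}$, which is below $\epsilon/4$ if $c'$ is large. It remains to analyse the ideal process from an arbitrary root state.

Lift this process to the universal cover of $\Gamma$, the infinite $3$-regular tree. Each ring moves the state a distance of at most $1$, and the expected number of rings on the whole phylogeny is at most $10ps$. So, with probability at least $1-\epsilon/4$, there are fewer than $\ell/20$ rings. In that case the distances between the lifted leaf states are less than half the girth, and so they equal the $d_{ij}$.

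Choose an integer $j$ with $4\cdot2^{-j}\leq\epsilon/4$, and let $e$ and $e'$ be the lifted states at the ends of the interior edge. The lifted process is irreducible and has symmetric rates on an infinite set, so its return probabilities tend to zero. By transitivity and the Cauchy--Schwarz inequality, these bound all its transition probabilities. We can therefore choose $s$ so that $e$ and $e'$ are at distance at least $2j$, with probability at least $1-\epsilon/4$.

Condition on such $e$ and $e'$, and consider the path from $e$ to the state at one of its two leaves. On the side of $e$ that faces $e'$ there are $2^j$ edges at distance $j$ from $e$. The path reaches at most one of them, and by symmetry each is equally likely. So it reaches the one between $e$ and $e'$ with probability at most $2^{-j}$. The same applies at $e'$. Hence, with probability at least $1-\epsilon/4$, a segment of positive length separates the two leaf states descended from $e$ from the two descended from $e'$. The four-point condition then selects the correct split. The four failure probabilities sum to at most $\epsilon$, as required.
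\end{proof}

\subsection{Remarks}
\begin{itemize}
\item
The order $p^2$ in Corollary~\ref{classes} is exact. Indeed, maximum parsimony (MP) achieves it for any regular model, as it does for the model of \cite{fs}.

\begin{proposition}\label{mp}
For a $(\kappa,D)$-regular model with $k\geq c''p^2$, where $c''$ depends only on $r,\kappa$ and $\epsilon$, there is an $x$ for which MP resolves the tree.
\end{proposition}

\begin{proof}
Give each move an independent Poisson process of marks on the tree, of rate $\kappa$, and give each mark a uniform value in $[0,\kappa]$. Make the move when this value is at most its current rate. Let $Y$ count the sites that have just one mark, which lies on the interior edge and has value at most $1/\kappa$. Let $Y'$ count the sites with at least two marks. Each site of the first kind supports the true split, and only sites of the second kind can support a false one. So MP is correct if $Y>Y'$.

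Both counts are binomial. With $x=\eta/p^2$ and $\lambda=(r-1)\kappa$, we have:
$$\EE Y\geq\frac{k\eta\,e^{-5\lambda\eta}}{\kappa p^2}\qquad\text{and}\qquad\EE Y'\leq\frac{k(5\lambda\eta)^2}{2p^2}.$$
Choose $\eta=\eta(r,\kappa)$ so that $\EE Y'\leq\frac14\EE Y$. Chebyshev's inequality then gives $\PP(Y\leq Y')\leq8/\EE Y$, which is at most $\epsilon$ for large $c''$.
\end{proof}

\item
In Theorem~\ref{linear}(3), the branch lengths are exponential in $k$ and the method uses $\Gamma$. Both features can be removed at the price of a factor $\log p$.

\begin{proposition}\label{short}
Fix $\beta\geq\beta_1$ and $\epsilon$. For all large $p$ there is a model of the form (\ref{rates}) with $k=O(p\log p)$, regular with constants depending only on $\beta$, in which sites interact only within blocks of length $O(\log p)$, and for which the following holds. For some $L$ at most polynomial in $p$, the tree is resolved by applying MP to characters that are obtained by clustering motifs by Hamming distance.
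\end{proposition}

\begin{proof}
Let $\ell$ be the least multiple of $40$ above $24\log p$, and let $\Gamma$ be complete bipartite on $\lfloor p^3\rfloor$ codewords. Concatenate $J=\lceil 2e^4p\log(2/\epsilon)\rceil$ independent copies of the resulting model, and take $L=\mu$. Except with probability $O(Je^{-\ell})$, every copy is fit at every leaf and its leaf labels agree with the ideal process, as in the proof above.

Use the first codeword of each label as a character. In fit sequences, two motifs have the same codeword precisely if they are at distance less than $5\rho$. In the ideal process this character is resampled uniformly at rate $1$, on a tree of total length at most $5$. So the probability that any resampling, in any copy, repeats an earlier state of that copy is $O(J/p^3)$. Each character is resampled on the interior edge and on no terminal edge with probability $(1-e^{-1/p})e^{-4}\geq1/(2e^4p)$. At least one character is of this kind with probability at least $1-\epsilon/2$. In the absence of repeats, MP is then correct.
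\end{proof}

\item
Long branches cannot be avoided altogether. Since $M\leq k\log r$, Theorem~\ref{main} shows that $k\max\{1,L\}$ must be at least of order $p^2$ for every regular model. In particular, order $p$ sites can suffice only if the terminal edges carry at least order $p$ substitutions per site.
\end{itemize}

\section{Lower bounds for more general models}\label{general}

In this section we drop regularity, and allow any stationary Markov process on any finite set. This includes processes with forbidden sequences, simultaneous substitutions, insertions, deletions and rearrangements. None of these can improve on the order attained in Theorem~\ref{linear}.

\begin{theorem}\label{universal}
Suppose the data evolve under a stationary Markov process on a finite set $\Omega$, and some method resolves the tree. Then, for any $x$:
$$\log|\Omega|\geq M(L/2)\geq c_\epsilon\,p.$$
In particular, sequences of length $k$ over $r$ letters require $k\geq c_\epsilon p/\log r$, and sequences of variable length at most $k$ require $k+1\geq c_\epsilon p/\log r$.
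\end{theorem}

\begin{proof}
On the tree $12|34$, let $X_0$ be the state at the root, let $X_{x/2}$ be the state at the common ancestor of leaves $1$ and $2$, and let $A_i$ be the state at leaf $i$. Given $X_0$, the pairs $(A_1,A_2)$ and $(A_3,A_4)$ are independent. On the star tree, the four leaves have the same conditional marginal distributions as they do here, but are conditionally independent. So the Kullback--Leibler divergence between the two distributions of $(X_0,A_1,\ldots,A_4)$ is exactly $2I(A_1;A_2|X_0)$. Pinsker's inequality, the data processing inequality and Lemma~\ref{convex} now give:
\begin{align*}
\delta^2\leq I(A_1;A_2|X_0)&\leq I(X_{x/2};A_2|X_0)\\
&=M(L)-M(L+x/2)\leq\frac x2\cdot\frac{2M(L/2)}{L}=\frac{M(L/2)}{p}.
\end{align*}
The theorem follows from (\ref{test}), and from the fact that there are at most $r^{k+1}$ sequences of length at most $k$.
\end{proof}

Together, Theorems~\ref{main} and \ref{universal} give a range of bounds between $p$ and $p^2$.

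\begin{corollary}
Suppose a $(\kappa,D)$-regular model over $r$ letters has $M(t)\leq Bkt^{-\alpha}$ for all $t\geq\frac12$, where $0\leq\alpha\leq1$. Then any method that resolves the tree requires $k\geq c\,c_\epsilon\,p^{1+\alpha}$ for any $x$, where $c>0$ depends only on $r,\kappa,D$ and $B$.
\end{corollary}

\begin{proof}
For $L\leq1$ this is contained in Theorem~\ref{main}. For $L\geq1$, the two theorems give $kL^{1-\alpha}\geq c\,c_\epsilon p^2$ and $kL^{-\alpha}\geq c\,c_\epsilon p$. Raise the first inequality to the power $\alpha$ and the second to the power $1-\alpha$, and multiply.
\end{proof}

\section{Concluding remarks}

We have separated two reasons why a deep divergence is hard to resolve. The first is that a sequence must be able to store order $p$ bits about its past. This applies to every stationary Markov model, and Theorem~\ref{linear} shows that for some regular models it is the only obstacle, up to a constant factor. The second is homoplasy, which raises the requirement to order $p^2$ for regular models whose memory per site is $O(1/t)$. For the models in Corollary~\ref{classes}, even exact knowledge of the dependence between sites cannot change that order. The lower bounds also hold if the leaf sequences are observed with error, or only through clades descended from them, since such data can be simulated from the four sequences.

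Our landscapes show what epistasis can do, and we do not suggest that real molecules behave in this way. Theorem~\ref{main} indicates what to measure in a fitted model, namely how slowly the mutual information between ancestor and descendant decays.

Two questions remain open. We do not know whether order $p$ can be attained when each site interacts with a bounded number of others, or with pairwise interactions only. Nor do we know whether it can be attained with $L$ of order $p$, the least that Theorem~\ref{main} allows.

\end{document}
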